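\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Risk}{Risk}

\title{Positivity Is Enough: Optimal Black-box Integration of\\ High-dimensional Interactions with Non-linear Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies forecasting for $d$ interacting entities under the additive influence model, in which the responses are an unknown matrix $K$ applied to unknown non-linear signals. The hope behind the model is that any off-the-shelf learner can be combined with a high-dimensional linear method at the \emph{sum} of their statistical costs. The known guarantees require independent features, at least $d$ rounds of data, and one special-purpose learner.

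We show that the smallest eigenvalue of $K$ decides whether this hope is justified. If $K$ is positive semidefinite, as every kernel matrix is, then polynomially many calls to a training routine for an arbitrary class of complexity $p$ give risk $\tilde O(d/n+\sqrt{p/n})$ from $n$ rounds. Features and noise may be arbitrarily dependent across entities, and $K$ may be singular. A negative eigenvalue $-\delta$ adds $O(\delta)$. An unconditional query lower bound matches all three terms over a wide range of $n$. In particular, about $d+p$ rounds suffice for kernel matrices, whereas general symmetric matrices require about $dp$. We also treat features built from past responses, and we remove the requirement $n\ge d$ from the original model.
\end{abstract}

\section{Introduction}

We consider forecasting a system of $d$ entities that influence one another, such as the stocks in a market or the accounts in a social network, from $n$ past rounds. For this task, Wu, Li, Liu, Li and Cucuringu~\cite{wu} proposed the \emph{additive influence model}
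\[
y_{t,i}=\sum_{j\le d}K_{ij}\,g(x_{t,j})+\xi_{t,i}.
\]
Here $x_{t,j}$ holds the features of entity $j$, the function $g$ is non-linear, and $K_{ij}=\kappa(z_i,z_j)$ is a kernel evaluated at latent positions. Their aim was to learn $K$ by a provable high-dimensional method and $g$ by whichever learner works best, with neither task inflating the error of the other. Two obstacles separate that aim from a theorem.

\paragraph{1. Dependent features.} The analysis in~\cite{wu} reads $K$ off the covariance of the responses. This works when the signals $g(x_{t,j})$ are i.i.d.\ and the noise is white. In general the covariance is $K\Sigma_gK+\Sigma_\xi$, which does not determine $K$. Dependence is hard to avoid, because features are computed from past responses and $K$ itself couples those responses.

\paragraph{2. Black-box learners.} The guarantee for $g$ in~\cite{wu} concerns a histogram estimator in constant dimension. The boosted models and neural nets that perform best in their experiments have no guarantee. A general theory must use a function class only through its training routine.

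\paragraph{Existing integration techniques.} Suppose the class has complexity $p$, for example $e^p$ members. Joint least squares over $(K,g)$ is non-convex, and it is not a problem that the training routine solves. Giving each pair $(i,j)$ its own function removes the product of unknowns, but each response then has complexity $dp$. The question is whether an efficient method can work with about $d+p$ rounds.

\paragraph{Our approach \& contributions.} We reverse the order of the two tasks and learn the signals first, without estimating $K$. The only property of a kernel that this needs is positive semidefiniteness. It implies that any predictable error left by a linear regression is positively correlated with the true signals, where each entity is matched with its own signal. An ordinary univariate learner can exploit this correlation.

\begin{itemize}
\item \emph{Additive cost under arbitrary dependence across entities} (Theorem~\ref{thm:main}). For every function class and every $0\preceq K\preceq I$, the risk is at most the cost of linear regression plus the Gaussian complexity of the class, up to one logarithm.
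\item \emph{Fewer rounds than entities} (Theorem~\ref{thm:kernel}). In the model of~\cite{wu}, the risk is $\tilde O(n^{-1/2})$ for all $n\le d$.
\item \emph{Features built from history} (Theorem~\ref{thm:online}). With an online learner, the two costs still add when the features are arbitrary functions of the past.
\item \emph{Optimality} (Theorem~\ref{thm:lower}). The rate of Theorem~\ref{thm:main} is the best possible for black-box algorithms over a wide range of $n$. Without positivity they need about $dp$ rounds, even with i.i.d.\ features and a single $g$.
\end{itemize}

\section{Related work and comparison}

When the signals are known, the problem is multivariate linear regression~\cite{bsw,nw}. When they are unknown, additive bounds are available for the \emph{joint} empirical risk minimizer over a representation and a linear layer~\cite{mpr,tjj}. Those bounds assume that the joint problem can be solved. Lang et al.~\cite{lang} infer a network and an interaction function in a related particle model. Their provable method works with a product number of unknowns, and they observe additive behavior for alternating least squares empirically. We do not analyze that method.

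\emph{Monotone links.} Our closest algorithmic ancestor is the Isotron~\cite{ks,kkks}. It learns a scalar single-index model by passing residuals to the inner model without differentiating through the monotone link. We apply this idea to the link $s\mapsto Ks$. Work on omniprediction~\cite{ghkrw,hty} explains the idea through calibration tests, one of which we use in App.~\ref{app:online}. The vector-valued extension in~\cite{hty2} covers far more general links, with a sample size exponential in the output dimension. Our first online rule is a form of feedback alignment~\cite{lil} with identity feedback.

\emph{Oracle-efficient learning.} We use follow-the-perturbed-leader~\cite{kv} on a known set of points~\cite{kk}, with the Gaussian smoothing analysis of~\cite{alst}. The last step of Algorithm~1 uses a leave-one-out argument as in~\cite{fw}. Lower bounds against optimization oracles are known for other problems~\cite{hk,oko}. Ours hides the true signals behind a random polytope of the kind studied in~\cite{gh}.

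\paragraph{Remark.} To our knowledge, two ingredients are new. (i) We compute residuals on rounds whose responses have not yet been used. This avoids both the inverse of the link and uniform convergence over matrices, so $K$ may be singular and its cost is $d/n$. (ii) The lower bound ties the price of integration to $\lambda_{\min}(K)$.

\section{Problem definition}

\paragraph{Notations.} We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms of a matrix, and $\ip AB=\tr(A^\top B)$. Vector norms are Euclidean unless marked. The letters $c,C$ denote positive constants that may change between lines, and $\tilde O$ hides powers of $\log(nd)$. Data matrices have one column per round. We put $N=n+1$.

\paragraph{The forecasting problem.} Round $t$ has features $x_t\in\mathcal X^d$ and responses
\begin{equation}\label{eq:model}
y_t=Ks_t+\xi_t,\qquad s_t=\big(g_1(x_{t,1}),\dots,g_d(x_{t,d})\big),\qquad \E[\xi_t\mid x_t]=0 .
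\end{equation}
Each entity may have its own function, and~\cite{wu} is the case $g_1=\dots=g_d$. Given $n$ rounds and $x_N$, we output $\hat y\in\R^d$. Its excess mean squared error per entity is
\[
\Risk=\tfrac1d\,\E\|\hat y-Ks_N\|^2 .
\]

\paragraph{The black box.} Let $\G$ be a class of functions $\mathcal X\to[-1,1]$. An \emph{oracle call} submits points $u_i$ with real weights $w_i$. It returns some $h\in\G$ maximizing $\sum_iw_ih(u_i)$, which can then be evaluated anywhere. This is the base learner of gradient boosting. For $\pm1$-valued classes it is equivalent to empirical risk minimization with an arbitrary loss. The complexity of $\G$ is
\[
\mathfrak C_N(\G)=\sup_{u_1,\dots,u_N}\frac1N\,\E\max_{h\in\G}\sum_{i\le N}\gamma_ih(u_i),\qquad \gamma_i\ \text{i.i.d.\ standard normal}.
\]
It is $O(\sqrt{p/N})$ if $|\G|\le e^p$ or if $\G$ has pseudo-dimension $p$.

\paragraph{Model assumptions.}
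\begin{itemize}
\item[(A.1)] The rounds $(x_t,y_t)$ are i.i.d. Dependence within a round is unrestricted.
\item[(A.2)] Each $g_j$ lies in $\conv\G$.
\item[(A.3)] $K$ is symmetric and $-\delta I\preceq K\preceq I$, where $\delta\in[0,1]$.
\item[(A.4)] $\E\exp(y_{t,i}^2/4)\le2$ for each $i$.
\end{itemize}
Kernel matrices have $\delta=0$. Sec.~\ref{sec:kernel} treats the scaling of~\cite{wu}, in which $\|K\|_2$ grows with $d$, and Sec.~\ref{sec:online} drops (A.1). Under these assumptions $K$ and the $g_j$ need not be identifiable, so our guarantees concern forecasts.

\section{Our algorithms}

This section describes the algorithms and states their guarantees. The proofs are in Apps.~\ref{app:main}--\ref{app:online}.

\subsection{Learning the signals without knowing $K$}

We begin with the intuition, taking $\delta=0$ and no noise. Let $S$ be the matrix of true signals and $H$ a current guess. Regress the responses $KS$ on $H$. The residual is $KSR$, where $R$ projects onto the orthogonal complement of the row space of $H$. Since $HR=0$ and $K^2\preceq K$,
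\begin{equation}\label{eq:key}
\ip{KSR}{S-H}=\ip{KSR}{SR}\ \ge\ \|KSR\|_F^2 .
\end{equation}
The right side is the error of the regression. The left side is the amount by which $S$ beats $H$ on an observable \emph{linear} score. A learner with small regret on these scores must therefore produce guesses with small regression error. The guesses need not converge to $S$.

With noise, $R$ depends on $H$, and $H$ depends on the responses it was trained on, which biases the score. We therefore use the responses one round at a time and compute $R$ on the rounds not yet used. This is possible because $R$ depends only on the features of those rounds. We also replace least squares by ridge regression.

\paragraph{Algorithm 1.} The input is $(x_t,y_t)_{t\le n}$, $x_N$ and a parameter $\lambda>0$. Let $m=\lfloor N/2\rfloor$.
\begin{enumerate}
\item Draw a uniform permutation $\pi$ of $[N]$. Store round $t$ in column $\pi(t)$ of $X$ and $Y$. Let $Y^0$ be $Y$ with the unknown column $\pi(N)$ set to zero.
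\item For $t=1,\dots,m$:
\begin{enumerate}
\item Obtain $H_t\in\R^{d\times N}$ from a \emph{signal learner} that sees only $X$ and $F_1,\dots,F_{t-1}$.
\item Let $J_t$ be the coordinate projector onto $U_t=\{\pi(t),\dots,\pi(N)\}$, and set
\[
R_t=\lambda J_t\big(\lambda I+J_tH_t^\top H_tJ_t\big)^{-1}J_t,\qquad \Pi_t=J_t-R_t .
\]
\item Send the score $F_t=y_t\,e_{\pi(t)}^\top R_t\in\R^{d\times N}$ to the signal learner.
\end{enumerate}
\item Output the averaged ridge forecast $\hat y=\frac1m\sum_{t\le m}Y^0\,\Pi_t\,e_{\pi(N)}$.
\end{enumerate}
The signal learner forms row $j$ of $H_t$ by averaging $m^2$ oracle answers on the points $X_{j,:}$. The weights in each call are row $j$ of $F_1+\dots+F_{t-1}$ plus fresh Gaussian noise.

\begin{theorem}\label{thm:main}
Assume (A.1)--(A.4) and $n\ge3$. Let $T>0$ be a known upper bound on $\|K\|_*$ (the value $T=d$ is always valid). With a suitable $\lambda$, Algorithm~1 uses $O(dn^3)$ oracle calls and polynomial additional time, and
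\[
\Risk\le C\log n\left(\min\Big\{\frac dn,\sqrt{\frac Tn}\Big\}+\mathfrak C_N(\G)\right)+16\,\delta ,
\]
where $C$ is an absolute constant.
\end{theorem}

We note that (i) the first term does not involve $\G$, and the second involves neither $K$ nor $d$; (ii) no condition number, spectral gap or knowledge of $\delta$ is needed; and (iii) Proposition~\ref{prop:red} gives a more general bound, which allows misspecification and any signal learner with small regret.

\subsection{Smooth kernels with fewer rounds than entities}\label{sec:kernel}

In~\cite{wu} the kernel entries have order one and the noise has standard deviation $O(\sqrt d)$. We divide by $\sqrt d$, so that each response has variance of order one. We keep (A.1) and replace the other assumptions by the following.
\begin{itemize}
\item[(B.1)] $K_{ij}=d^{-1/2}\kappa(z_i,z_j)$, where the $z_i$ are arbitrary points of a fixed cube in $\R^r$, and $\kappa$ is a fixed positive multiple of a Gaussian, inverse multi-quadratic or inner product kernel.
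\item[(B.2)] $\xi_t\sim\mathcal N(0,\sigma^2I)$ is independent of $x_t$, and $\sigma=O(1)$.
\item[(B.3)] All $g_j$ equal one function $g:\mathcal X\to[-1,1]$, which is within $1/(nd)$ of $\conv\G$ in sup norm. Also $|\G|\le e^p$ with $1\le p\le n$.
\item[(B.4)] For a constant $\rho$, we have $\E s_ts_t^\top\succeq I/\rho$, and $\E\exp(\ip v{h(x_t)}^2/\rho)\le2$ for all unit $v$ and all $h\in\G\cup\{g\}$. Here $h$ acts coordinatewise.
\end{itemize}
We use half of the rounds to compute the projector $P$ onto polylogarithmically many principal components of the responses. On the other half we run Algorithm~1 with a single pooled learner, whose guesses are averages of matrices $Ph(X)$.

\begin{theorem}\label{thm:kernel}
Under (A.1) and (B.1)--(B.4), there is an algorithm that uses $O(n^3)$ oracle calls and polynomial additional time and has
$\Risk=\tilde O\big(\sqrt{p/n}+(nd)^{-1/4}\big)$.
\end{theorem}

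This contains the setting of~\cite{wu}. There the features are i.i.d.\ on $[-1,1]$ with a known law, and $g$ is centered and Lipschitz with variance of order one. Rescale $g$ to be $\frac12$-Lipschitz. Let $\G$ consist of the centered stumps $\pm(\mathbf 1\{x>a\}-\Pr[x>a])$, with $a$ on a grid of spacing $1/(nd)$. Then $g$ is within $1/(nd)$ of $\conv\G$, we have $p=O(\log nd)$, and (B.4) follows from Hoeffding's inequality. The risk is therefore $\tilde O(n^{-1/2})$ for all $n\le d$. The guarantees in~\cite{wu} begin at $n=d$, where their best tuning gives squared errors $\tilde O(d^{-4/19})$ for the kernel entries and for $g$.

\subsection{Features built from history}\label{sec:online}

Now let $x_t$ be an arbitrary function of the past. We assume only that, given the past and $x_t$, the noise has mean zero and $\E\|\xi_t\|^2\le d$. The black box is any online learner, either pooled or one per entity. It outputs $h_t\in[-1,1]^d$ after seeing $x_t$. We forecast $\hat y_t=A_th_t$ and return the residual $r_t=y_t-\hat y_t$ to the learner. Its regret is
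\[
\Reg=\sum_{t\le n}\ip{r_t}{s_t-h_t}.
\]
One rule for the matrix is plain stochastic gradient descent, $A_{t+1}=A_t+\frac\alpha d r_th_t^\top$. A second rule takes an online Newton step on $A_t^{-1}$.

\begin{theorem}\label{thm:online}
Let $0\preceq K\preceq I$, $s_t\in[-1,1]^d$, $n\ge2$ and $\tr K\le T$ with $0<T\le n$. One of the two rules, chosen from $(n,d,T)$, achieves
\[
\frac1{nd}\sum_{t\le n}\E\|\hat y_t-Ks_t\|^2\le\frac{8\,\E\Reg}{nd}+C\min\Big\{\Big(\frac Tn\Big)^{1/3},\sqrt{\frac{d\log n}n}\Big\}.
\]
\end{theorem}

For example, under (A.2) with $|\G|\le e^p$, adaptive exponential weights~\cite{ada} give $\Reg\le C\sum_j(p\sum_tr_{t,j}^2)^{1/2}$. If $\mathcal E$ denotes the left side of the theorem, the regret term is then at most $C\sqrt{p(1+\mathcal E)/n}$. This contributes $O(\sqrt{p/n})$ when $1\le p\le n$. No stationarity or mixing is needed.

\section{Optimality}

A \emph{black-box algorithm} may be randomized and may use unlimited computation, but it learns about $\G$ only through oracle calls. An instance specifies $\G$, a valid oracle, and the law of the data.

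\begin{theorem}\label{thm:lower}
There are absolute constants $c,C$ with the following property. Let $d\ge C$, $n,Q\ge1$, $p\ge C\log(ndQ)$ and $\delta\in[0,1]$. For every black-box algorithm making at most $Q$ calls, there is an instance satisfying (A.1)--(A.4), with i.i.d.\ uniform features and a $\pm1$-valued class of size at most $e^p$, on which
\[
\Risk\ge c\min\left\{1,\ \ \frac dn+\sqrt{\frac pn}+\delta,\ \ \frac{dp}{n\log(dQ)}\right\}.
\]
For $\delta=1$ the instance can be chosen with $g_1=\dots=g_d$.
\end{theorem}

The proof is in App.~\ref{app:lower}. It routes the signals of one half of the entities to the other half through a random rotation of strength $\epsilon$. The class is filled with decoys that beat the true signals on every query the algorithm can form. Positivity forces a self-influence of order $\epsilon^2$, and this exposes the true signals once $\epsilon^2$ exceeds $\sqrt{p/n}$. An indefinite matrix needs no self-influence, so the signals stay hidden until $n$ is about $dp$.

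Combining Theorems~\ref{thm:main} and~\ref{thm:lower} gives the following.

\begin{corollary}
Allow $Q$ calls, where $dn^3\le Q\le(nd)^{O(1)}$. Let $d\ge C$, $n\ge3$, and consider classes of size at most $e^p$ with $p\ge C\log(ndQ)$. The optimal worst-case risk of a black-box algorithm is
\[
\tilde\Theta\big(d/n+\sqrt{p/n}+\delta\big)
\]
whenever $d/n+\sqrt{p/n}+\delta=O(\min\{1,dp/n\})$. For $\delta=0$ this covers $d+p\le n\le d^2p$. A small constant risk requires $\tilde\Theta(d+p)$ rounds when $K\succeq0$, and $\tilde\Omega(dp)$ rounds when $K$ is only symmetric.
\end{corollary}

\section{Conclusion}

A kernel interaction can be combined with an arbitrary learner at the sum of their costs. Positive semidefiniteness makes this possible without independence across entities, and independence does not make it possible without positivity.

Our results assume an exact oracle or a regret bound, which idealizes the training of neural nets, and we report no experiments. We do not claim that the exponents in Theorems~\ref{thm:kernel} and~\ref{thm:online} are optimal. The best rate also remains open for $n\gg d^2p$, and for a shared $g$ with $K\succeq0$, where pooling may help further.

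\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first bound the risk by the regret of the signal learner. We then build the learner from the oracle and combine the two bounds.

Because the rounds are i.i.d., the stored matrices $(X,Y)$ are independent of $\pi$. We condition on $X$ until App.~\ref{app:glue}. Then $Y=M+E$, where $M=KS$ is fixed and $E$ has independent centered columns.

\subsection{From risk to regret}

Let $\Lambda=|K|^{1/2}$, where $|K|=(K^2)^{1/2}$. For a fixed $S'\in\R^{d\times N}$, let $\Reg(S')=\sum_{t\le m}\ip{F_t}{S'-H_t}$.

\begin{proposition}\label{prop:red}
Let $K\succeq-\delta I$ be symmetric, of any norm. Suppose that $\E\|Ye_i\|^2\le V$ for all $i$, and that the $H_t$ are bounded with $\min\{\operatorname{rank}H_t,\|H_t\|_F^2/\lambda\}\le k$. Then for every $S'$,
\[
\E\|\hat y-Ks_N\|^2\le\frac{4Vk}N+\|K\|_2\left[\frac{4\,\E\Reg(S')}m+\frac8N\Big(\lambda\|K\|_*+\|\Lambda(S-S')\|_F^2+2\delta\|S\|_F^2\Big)\right].
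\]
\end{proposition}

\begin{proof}
Fix $t$ and drop it from subscripts. Let $\E_t$ denote expectation given $\pi(1),\dots,\pi(t-1)$, the responses $y_1,\dots,y_{t-1}$, and the learner's coins up to step $t$. These determine $H,U,R$ and $\Pi$. Conditionally, each of $\pi(t)$ and $\pi(N)$ is uniform on $U$. The columns of $E$ in $U$ keep their original joint law and are independent of both. Put $u=|U|\ge N/2$. The singular value decomposition of $HJ$ gives
\[
0\preceq R\preceq J,\qquad HRH^\top\preceq\lambda I,\qquad \tr\Pi^2\le\tr\Pi\le k .
\]

\emph{Step 1. The score is unbiased.} Let $Z$ be determined by the conditioning. Since $Re_i=0$ for $i\notin U$,
\begin{equation}\label{eq:unb}
\E_t\ip FZ=\frac1u\sum_{i\in U}\ip{Me_i}{ZRe_i}=\frac1u\ip{MR^{1/2}}{ZR^{1/2}} .
\end{equation}

\emph{Step 2. Positivity.} Put $a=\|\Lambda SR^{1/2}\|_F$. From $K\succeq|K|-2\delta I$ we get
\[
\ip{MR^{1/2}}{SR^{1/2}}\ge a^2-2\delta\|S\|_F^2 .
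\]
From $K=\Lambda\sign(K)\Lambda$ we get, for every $Z$,
\[
|\ip{MR^{1/2}}{ZR^{1/2}}|\le a\|\Lambda ZR^{1/2}\|_F\le\tfrac14a^2+\|\Lambda ZR^{1/2}\|_F^2 .
\]
Apply this to $Z=S-S'$ and to $Z=H$, and note that $\|\Lambda HR^{1/2}\|_F^2=\tr(|K|HRH^\top)\le\lambda\|K\|_*$. Since $S'-H=S-(S-S')-H$, equation~\eqref{eq:unb} gives
\begin{equation}\label{eq:pos}
\frac{a^2}u\le2\,\E_t\ip F{S'-H}+\frac4N\Big(\lambda\|K\|_*+\|\Lambda(S-S')\|_F^2+2\delta\|S\|_F^2\Big).
\end{equation}

\emph{Step 3. The forecast.} If $\pi(N)=i$, then
\[
Me_i-Y^0\Pi e_i=MRe_i+\Pi_{ii}Me_i-\sum_{l\in U\setminus\{i\}}\Pi_{li}Ee_l .
\]
Both $\|Me_i\|^2$ and $\E\|Ee_l\|^2$ are at most $V$. Hence the expected squared norm of this vector is at most $2\|MRe_i\|^2+2V\|\Pi e_i\|^2$. Average over $i\in U$ and use $\|MR\|_F^2\le\|K\|_2a^2$ to obtain
\[
\E_t\|Y^0\Pi e_{\pi(N)}-Ks_N\|^2\le2\|K\|_2\frac{a^2}u+\frac{4Vk}N .
\]
Insert~\eqref{eq:pos}, average over $t$, and use convexity of the squared norm.
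\end{proof}

\subsection{The signal learner}

Let $\mathcal S$ be a bounded subset of a Euclidean space on which linear functions attain their maxima. Put $\phi(Z)=\max_{A\in\mathcal S}\ip ZA$ and $\omega=\E\phi(G)$, where $G$ is standard Gaussian. Fix $D>0$ and $m\ge2$, and set $\theta=\sqrt{2\log m}>1$ and $\eta=\theta D$. With $Z_t=\sum_{l<t}F_l$, let $H_t$ be the average of $m^2$ maximizers of $\ip{Z_t+\eta G}{\cdot}$ over $\mathcal S$, each with a fresh $G$.

\begin{lemma}\label{lem:ftpl}
Let $V\ge D^2$. Suppose that, given the past and $H_t$,
\[
\E\ip{F_t}W^2\le\frac Vm\|W\|^2\ \text{ for all }W,\qquad \E\big[\|F_t\|^2\mathbf 1\{\|F_t\|>D\}\big]\le\frac Vm .
\]
Then $\E\sum_{t\le m}\ip{F_t}{S'-H_t}\le C\sqrt{\log m}\;\omega V/D$ for every $S'\in\conv\mathcal S$.
\end{lemma}

\begin{proof}
Let $\Delta$ be the diameter of $\mathcal S$. Since $\E\max(\ip GA,\ip G{A'})=\|A-A'\|/\sqrt{2\pi}$, we have $\Delta\le\sqrt{2\pi}\,\omega$.

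The function $\Phi(Z)=\E\phi(Z+\eta G)$ is smooth and convex, and $\nabla\Phi(Z)$ is the expected maximizer. Gaussian integration by parts gives
\[
\tr\nabla^2\Phi(Z)=\eta^{-1}\E\ip{\nabla\phi(Z+\eta G)}G\le\omega/\eta .
\]
Put $\bar H_t=\nabla\Phi(Z_t)$ and $b_t=\Phi(Z_t+F_t)-\Phi(Z_t)-\ip{F_t}{\bar H_t}$. Since $\Phi(0)=\eta\omega$ and $\Phi(Z)\ge\ip Z{S'}$, telescoping gives
\[
\sum_t\ip{F_t}{S'-\bar H_t}\le\eta\omega+\sum_tb_t .
\]

We always have $b_t\le\Delta\|F_t\|$. So the steps with $\|F_t\|>D$ contribute at most $\Delta V/D$ in expectation.

Suppose $0<\|F_t\|\le D$, and let $v=F_t/\|F_t\|$. Let $G^\perp$ be the part of $G$ orthogonal to $v$. The function $f(a)=\E\phi(Z_t+av+\eta G^\perp)$ is convex, and $f''$ is a measure of mass at most $\Delta$. With $\varphi$ the density of $\mathcal N(0,\eta^2)$,
\[
\frac{d^2}{du^2}\Phi(Z_t+uv)=\int\varphi(a-u)\,f''(da).
\]
Let $0\le u\le D=\eta/\theta$. If $a\le\theta\eta$, then $\varphi(a-u)\le e^{au/\eta^2}\varphi(a)\le e\,\varphi(a)$. If $a>\theta\eta$, then $a-u\ge\eta(\theta-1/\theta)$, so $\varphi(a-u)\le e/(\sqrt{2\pi}\,\eta m)$. Taylor's formula now gives
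\[
b_t\le\frac e2\ip{F_t}{\nabla^2\Phi(Z_t)F_t}+\frac{eD^2\omega}{2\eta m}.
\]
By the first hypothesis and the trace bound, these steps contribute at most $eV\omega/\eta$ in expectation.

Finally, $\E\|H_t-\bar H_t\|^2\le\Delta^2/m^2$ and $\E\|F_t\|^2\le2V$. Replacing $\bar H_t$ by $H_t$ therefore costs at most $\sqrt{2V}\Delta$ in total. Since $D\le\sqrt V\le V/D$, all the terms are $O(\theta\omega V/D)$.
\end{proof}

The scores of Algorithm~1 satisfy these hypotheses. For a set $I\subseteq[d]$ of rows, define
\begin{equation}\label{eq:V}
V_I=D^2+\sum_{i\le N}\E\big[\|Y_{I,i}\|^2\mathbf 1\{\|Y_{I,i}\|>D\}\bigm|X\big].
\end{equation}
Then $\E[\|Y_{I,i}\|^2\mid X]\le V_I$ for every $i$. Let $F$ be $F_t$ restricted to the rows in $I$. Since $|U_t|\ge m$,
\[
\E_t\ip FW^2\le\frac1m\sum_{i\in U_t}V_I\|WR_te_i\|^2\le\frac{V_I}m\|W\|_F^2 .
\]
Also $\|F\|_F\le\|Y_{I,\pi(t)}\|$, and averaging over $\pi(t)$ gives the second hypothesis with $V=V_I$.

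\subsection{Putting the pieces together}\label{app:glue}

Run one learner for each row $j$, with $\mathcal S=\{h(X_{j,:}):h\in\G\}$ and $D=4\sqrt{\log N}$. This takes $dm^3$ calls, and $\omega\le N\mathfrak C_N(\G)$. By (A.4),
\[
\E\big[y_{t,j}^2\mathbf 1\{|y_{t,j}|>D\}\big]\le e^{-D^2/8}\,\E\big[y_{t,j}^2e^{y_{t,j}^2/8}\big]\le6/N^2 ,
\]
so $\E V_{\{j\}}\le2D^2$. By (A.2), row $j$ of $S$ lies in $\conv\mathcal S$. Summing Lemma~\ref{lem:ftpl} over the rows and averaging over $X$ gives
\[
\E\Reg(S)\le C\,dN\,\mathfrak C_N(\G)\log N .
\]
Apply Proposition~\ref{prop:red} with $S'=S$, $V=\sum_jV_{\{j\}}$ and $k=\min\{d,dN/\lambda\}$. Using $\|S\|_F^2\le dN$, we obtain
\[
\Risk\le C\log N\Big(\frac kN+\mathfrak C_N(\G)\Big)+\frac{8\lambda T}{dN}+16\delta .
\]
We may assume $T\le d$. The choice $\lambda=1$ gives the bound with $d/n$. The choice $\lambda=d\sqrt{N/T}$ gives the bound with $\sqrt{T/n}$. \qed

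\section{Proof of Theorem~\ref{thm:kernel}}\label{app:kernel}

\paragraph{Background.} Constants here may depend on $\kappa,\sigma,\rho$ and the cube. Belkin~\cite{belkin} shows that for Gaussian and inverse multi-quadratic kernels, the $i$-th eigenvalue of $(\kappa(z_a,z_b)/d)_{a,b}$ is at most $C\exp(-ci^{1/r})$, uniformly over the points. The same holds for inner products, where the rank is at most $r$. Hence $\|K\|_2\le\|K\|_F\le\tr K\le C\sqrt d$. Moreover, for $k=\min\{d,\lceil C\log^r(nd)\rceil\}$, the best rank-$k$ approximation $K_k$ satisfies $\|K-K_k\|_2\le1/(nd)$.

We also use two standard facts from~\cite{ver}. First, a $d\times l$ standard Gaussian matrix $\Gamma$ has $\E\|\Gamma\Gamma^\top-lI\|_2\le C(d+\sqrt{dl})$. Second, consider a $k\times l$ matrix with i.i.d.\ $O(1)$-sub-Gaussian columns whose second moment is at least $cI$. If $l\ge Ck$, its $k$-th singular value is at least $c\sqrt l$ with probability at least $1-2e^{-cl}$.

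By (B.4), $\E s_ts_t^\top\preceq\rho I$, so the zero forecast has risk $O(1)$. We may therefore assume $n\ge Ck$.

\paragraph{Step 1. The subspace.} Let $Y_1=KS_1+E_1$ hold the first $l=\lfloor n/2\rfloor$ rounds. Let $P$ project onto its top $k$ left singular vectors, and let $P^\perp=I-P$. Put $M_1=K_kS_1$ and $Y'=M_1+E_1$. Then $\|Y_1-Y'\|_2\le\iota:=(nd)^{-1/2}$. Since $M_1$ has rank at most $k$, Weyl's inequality gives $\|P^\perp Y'\|_2\le\|E_1\|_2+2\iota$.

Let $\Theta$ project onto the row space of $M_1$. It is independent of $E_1$ and has rank at most $d$, so $\E\|E_1\Theta\|_2^2\le Cd$. For a unit vector $v$ in the range of $P^\perp$,
\begin{align*}
\|v^\top(M_1+E_1\Theta)\|^2&=\|v^\top Y'\|^2-\|v^\top E_1\|^2+\|v^\top E_1\Theta\|^2\\
&\le2\|E_1E_1^\top-l\sigma^2I\|_2+4\iota\|E_1\|_2+4\iota^2+\|E_1\Theta\|_2^2 .
\end{align*}
It follows that $\E\|P^\perp M_1\|_2^2\le C(d+\sqrt{nd})$.

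Let $W$ hold the top $k$ eigenvectors of $K$, so that $P^\perp M_1=(P^\perp K_kW)(W^\top S_1)$. By the second fact, $\|P^\perp K_k\|_2\le C\|P^\perp M_1\|_2/\sqrt n$ outside an event of probability $2e^{-cn}$. On that event we use $\tr(P^\perp K)\le C\sqrt d$. Otherwise we use $\tr(P^\perp K)\le k\|P^\perp K_k\|_2+1/n$. Thus
\begin{equation}\label{eq:pca}
\E\tr(P^\perp K)\le Ck\sqrt d\,\big(n^{-1/2}+(nd)^{-1/4}\big).
\end{equation}

\paragraph{Step 2. The regret.} Condition on $P$ and run Algorithm~1 on the remaining rounds, now with $N=n-l+1$ and $\lambda=1$. Use one learner, with $\mathcal S=\{Ph(X):h\in\G\}$ and $D=C\sqrt{d\log N}$. Since $\ip Z{Ph(X)}=\ip{PZ}{h(X)}$, each maximization is one oracle call.

By (B.4) and convexity, $\E\exp\big(\|Ah(x_t)\|^2/(\rho\|A\|_F^2)\big)\le2$ for every fixed $A\neq0$ and $h\in\G\cup\{g\}$. Take $A=P$. Independence of the rounds and Jensen's inequality give $\E\max_h\|Ph(X)\|_F^2\le\rho k(p+N)$. Since $\omega\le\sqrt{2p}\max_h\|Ph(X)\|_F$, we have $\E\omega^2\le Cpkn$.

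Taking $A=K$ and $h=g$ shows that $\|y_t\|/\sqrt d$ is $O(1)$-sub-Gaussian. So $V=V_{[d]}$ from~\eqref{eq:V} satisfies $\E V^2\le CD^4$. Let $g'\in\conv\G$ be the approximation in (B.3), and put $S'=Pg'(X)$. Lemma~\ref{lem:ftpl} and the Cauchy--Schwarz inequality give
\[
\E\Reg(S')\le C\sqrt{dpkn}\,\log n .
\]

\paragraph{Step 3. The risk.} Every $H_t$ has rank at most $k$. Also $S-S'=P^\perp S+P(S-g'(X))$, so
\[
\tfrac1N\E\|\Lambda(S-S')\|_F^2\le2\rho\,\E\tr(P^\perp K)+Cd^{3/2}/(nd)^2 .
\]
Proposition~\ref{prop:red} with $\delta=0$, together with~\eqref{eq:pca}, yields
\[
\Risk\le C\Big(\frac{k\log n}n+\sqrt{\frac{pk}n}\log n+\frac k{\sqrt n}+\frac k{(nd)^{1/4}}\Big).
\]
Since $k$ is polylogarithmic, this proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:online}}\label{app:online}

Let $\epsilon\le1$ be the smaller of $(T/n)^{1/3}$ and $\sqrt{d\log n/n}$. The analysis uses $B=(K+\epsilon I)^{-1}$, which satisfies $I/2\preceq B\preceq I/\epsilon$. Write $\|v\|_B^2=v^\top Bv$ and $f_t=Ks_t-\hat y_t$. Then $r_t=f_t+\xi_t$, and $f_t$, $h_t$ and $A_t$ are determined before $\xi_t$ is drawn.

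\paragraph{Rule 1: $\epsilon=(T/n)^{1/3}$.} Set $A_1=0$, $\alpha=\epsilon^2$ and $A_{t+1}=A_t+\frac\alpha dr_th_t^\top$. Since $f_t=K(s_t-h_t)-(A_t-K)h_t$ and $BK=I-\epsilon B$,
\begin{equation}\label{eq:lms}
\ip{r_t}{Bf_t}=\ip{r_t}{s_t-h_t}-\epsilon\ip{r_t}{B(s_t-h_t)}-\ip{r_t}{B(A_t-K)h_t}.
\end{equation}
Let $\Psi_t=\|B^{1/2}(A_t-K)\|_F^2$, so that $\Psi_1=\tr(KBK)\le T$. Expanding $\Psi_{t+1}$ and using $\|h_t\|^2\le d$ gives
\[
-\ip{r_t}{B(A_t-K)h_t}\le\frac d{2\alpha}(\Psi_t-\Psi_{t+1})+\frac\alpha2\|r_t\|_B^2 .
\]
We have $\E\ip{r_t}{Bf_t}=\E\|f_t\|_B^2$ and $\E\|r_t\|_B^2\le\E\|f_t\|_B^2+d/\epsilon$. We also have $\epsilon|\ip{f_t}{B(s_t-h_t)}|\le\frac14\|f_t\|_B^2+4\epsilon d$. Taking expectations in~\eqref{eq:lms} and summing,
\[
\frac14\sum_t\E\|f_t\|_B^2\le\E\Reg+4\epsilon nd+\frac{dT}{2\alpha}+\frac{\alpha nd}{2\epsilon}=\E\Reg+5\epsilon nd .
\]
The claim follows from $\|f_t\|^2\le2\|f_t\|_B^2$.

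\paragraph{Rule 2: $\epsilon=\sqrt{d\log n/n}$.} This is an online Newton step~\cite{hak}. Set $B_1=I/2$, $A_t=B_t^{-1}$ and $\Sigma_t=I+\sum_{l\le t}\hat y_l\hat y_l^\top$. Let $B_{t+1}$ be the projection of $B_t-\frac4\epsilon r_t\hat y_t^\top\Sigma_t^{-1}$ onto the symmetric matrices $\succeq I/2$, in the norm $\|Z\Sigma_t^{1/2}\|_F$. This convex set contains $B$, so the projection does not increase the distance to $B$. Expanding that distance and telescoping gives
\[
\sum_t\ip{r_t}{(B_t-B)\hat y_t}\le\frac\epsilon8\|B_1-B\|_F^2+\frac\epsilon8\sum_t\|(B_t-B)\hat y_t\|^2+\frac2\epsilon\sum_t\|r_t\|^2\,\hat y_t^\top\Sigma_t^{-1}\hat y_t .
\]
Put $v_t=s_t-B\hat y_t$. Then $(B_t-B)\hat y_t=v_t-(s_t-h_t)$, whose squared norm is at most $2\|v_t\|^2+8d$. Since $\|\hat y_t\|^2\le4d$, the conditional mean of $\|r_t\|^2$ is at most $10d$. Also $\sum_t\hat y_t^\top\Sigma_t^{-1}\hat y_t\le\log\det\Sigma_n\le d\log(1+4n)$. Using $d^2\log n/\epsilon=\epsilon nd$, we get
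\[
\sum_t\E\ip{f_t}{v_t}\le\E\Reg+\frac\epsilon4\sum_t\E\|v_t\|^2+C\epsilon nd .
\]
Now $f_t=B^{-1}v_t-\epsilon s_t$, so $\ip{f_t}{v_t}\ge v_t^\top B^{-1}v_t-\frac\epsilon4\|v_t\|^2-\epsilon d$. Since $B^{-1}\succeq\epsilon I$,
\[
\tfrac12\sum_t\E\,v_t^\top B^{-1}v_t\le\E\Reg+C\epsilon nd .
\]
The claim follows from $\|f_t\|^2\le4v_t^\top B^{-1}v_t+2\epsilon^2d$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Background.} For $w\in\R^L$ and $\tau>0$, duality gives
\[
\psi(w,\tau):=\max\{\ip wz:\|z\|_\infty\le1,\ \|z\|\le\tau\}=\min_{w=w'+w''}\big(\|w'\|_1+\tau\|w''\|\big).
\]
We use three known facts.
\begin{itemize}
\item[(F1)] There is a constant $C_1\ge1$ such that a uniform $h\in\{\pm1\}^L$ satisfies $\Pr[\ip wh\ge\psi(w,\tau)/C_1]\ge e^{-C_1\tau^2}/C_1$ for all $w$ and $\tau$~\cite{ms}.
\item[(F2)] If $O$ is Haar on $SO(q)$, $q\ge3$, and $f$ is $\beta$-Lipschitz in Frobenius norm, then $\Pr[f(O)-\E f(O)>a]\le\exp(-cqa^2/\beta^2)$ for $a>0$~\cite{meckes}.
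\item[(F3)] For $L\ge2$, halfspaces cut out at most $2^{L^2}$ subsets of $\{\pm1\}^L$~\cite{muroga}.
\end{itemize}
We may take $d=2q$ with $q$ even, by giving at most three entities zero responses and zero rows and columns in $K$. Put $\ell=\log(dQ)$. Steps 1--4 prove the bound $c\min\{1,\sqrt{p/n}+\delta,dp/(n\ell)\}$, and Step 5 proves $c\min\{1,d/n\}$. The larger of the two implies the theorem. For $\delta=1$ the first alone suffices.

\paragraph{Step 1. Decoys.} Let $\mathcal X=[L]$ with $L=100(Nd)^3$. Functions and oracle queries are then vectors in $\R^L$.

\begin{lemma}\label{lem:decoy}
For $\tau=c_0\sqrt p$ with a small absolute constant $c_0$, there is $\G_0\subseteq\{\pm1\}^L$ with $|\G_0|\le e^{p-1}$ and $\max_{h\in\G_0}\ip wh\ge\psi(w,\tau)$ for all $w$. In particular, $0\in\conv\G_0$.
\end{lemma}

\begin{proof}
Fix $w$ and let $z$ attain $\psi(w,\tau)$. The set $I=\{i:|z_i|>1/C_1\}$ has at most $C_1^2\tau^2$ elements. A uniform $h$ has $\ip{w_I}{h_I}=\|w_I\|_1\ge\ip{w_I}{z_I}$ with probability at least $2^{-|I|}$. Off $I$ we have $\ip{w_{I^c}}{z_{I^c}}\le\psi(w_{I^c},C_1\tau)/C_1$. By (F1) and independence, the halfspace $\{h:\ip wh\ge\psi(w,\tau)\}$ has probability at least
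\[
2^{-C_1^2\tau^2}e^{-C_1^3\tau^2}/C_1\ge e^{-p/2}.
\]
Draw $\lfloor e^{p-1}\rfloor$ independent uniform vectors. By (F3), they miss some such halfspace with probability at most $2^{L^2}\exp(-\lfloor e^{p-1}\rfloor e^{-p/2})$. This is less than one because $p\ge C\log L$. The last claim follows from $\psi\ge0$ by separation.
\end{proof}

\paragraph{Step 2. The instances.} For small absolute constants $c_1,c_2$, define
\[
b=c_1\min\{1,\sqrt{p/n}\},\qquad \epsilon^2=c_2\min\{1,\ b+\delta,\ dp/(n\ell)\},
\]
so that $b,\epsilon\le\frac14$. Draw $O$ from the Haar measure on $SO(q)$. We use two constructions:
\[
\text{Case I: }\ \bar K=\begin{pmatrix}\frac12I&\epsilon O\\ \epsilon O^\top&bI\end{pmatrix},\qquad\qquad
\text{Case II: }\ \bar K=\begin{pmatrix}0&\epsilon O\\ \epsilon O^\top&0\end{pmatrix}.
\]
In Case I, the first $q$ entities have $g_j=0$. The last $q$ are \emph{active} and have independent uniform $g_j\in\{\pm1\}^L$. Case II is used when $\delta=1$. There we set $b=0$, and all entities are active and share one uniform $g$.

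Let $K=\sqrt{2/\pi}\,\bar K$. Then $\|K\|_2\le1$. In Case I, $(\frac12+\delta)(b+\delta)\ge\epsilon^2$ gives $K\succeq-\delta I$. So (A.3) holds in both cases. Let $\G$ consist of $\G_0$ and the active $g_j$. Then $|\G|\le e^p$ and (A.2) holds. The oracle returns the first maximizer in $\G_0$, unless some active $g_j$ is strictly better, in which case it returns the best such $g_j$.

We define the responses through a reference law. Let $y,\zeta$ be independent standard Gaussian vectors in $\R^d$, and let $\nu=\sqrt{1-\epsilon^2-b^2}$. For active $j$ put
\[
u_j=(\bar Ky)_j+\nu\zeta_j,\qquad s_j=\sign(u_j),
\]
and put $u_j=s_j=0$ otherwise. The active columns of $\bar K$ are orthogonal with squared norm $\epsilon^2+b^2$. Hence the active $u_j$ are i.i.d.\ standard normal and $\E[y\mid u]=\bar Ku$. It follows that the active $s_j$ are independent uniform signs and $\E[y\mid s]=Ks$.

In the instance, the features are i.i.d.\ uniform on $[L]$, and $y_t$ is drawn from the reference law of $y$ given $s=s_t$. So~\eqref{eq:model} holds.

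Call the instance \emph{valid} if every active $g_j$ has average at most $1/(3d)$ in absolute value. The law of $y_t$ then has density at most $(1+\frac1{3d})^d\le\sqrt2$ relative to $\mathcal N(0,I)$, which gives (A.4). By Chebyshev's inequality, validity fails with probability at most $9d^3/L\le0.02$. Also, all $Nd$ features are distinct except with probability $0.01$.

\paragraph{Step 3. The oracle returns only decoys.} Probabilities now include the draw of $O$ and the $g_j$, and we do not condition on validity. Fix distinct features, and let $Y$ be the $d\times n$ matrix of observed responses. Given $O$, the pairs $(s_t,y_t)$ are i.i.d.\ from the reference law. So $Y$ is standard Gaussian and \emph{independent of $O$}. With probability at least $0.99$,
\begin{equation}\label{eq:good}
\|Y\|_2^2\le C(n+d),\qquad \max_j\|Y_{j,:}\|^2\le C(n+\log d).
\end{equation}
Fix such a $Y$. We claim that for every unit $v\in\R^L$ and every active $j$,
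\begin{equation}\label{eq:hide}
\Pr[\ip v{g_j}>\tau]\le2e^{-10\ell}.
\end{equation}

Given $O$ as well, the coordinates of $g_j$ are independent signs. At a training point $x_{t,i}$ of an entity $i$ that uses $g_j$, the mean is $\chi((\bar KY)_{it})$, where $\chi(a)=\E\sign(a+\nu\zeta_1)$. At all other points the mean is zero. The function $\chi$ is odd and $1$-Lipschitz. Thus
\[
\mu(O):=\E[\ip v{g_j}\mid O]=\ip W{\chi(\bar KY)}
\]
for a fixed $W$ with $\|W\|_F\le1$. In Case I, $W$ is supported on row $j$. We bound three terms.
\begin{itemize}
\item Since $q$ is even, $-O$ has the same law as $O$. Also $|\chi(a+a')+\chi(-a+a')|\le2|a'|$. Hence $|\E\mu(O)|\le b\|Y_{j,:}\|$. By~\eqref{eq:good}, this is at most $\tau/2$ for small $c_1$.
\item The function $\mu$ is $\sqrt2\,\epsilon\|Y\|_2$-Lipschitz, and $\epsilon^2\|Y\|_2^2/q\le Cc_2\,p/\ell$. By (F2), $\Pr[\mu-\E\mu>\tau/4]\le e^{-10\ell}$ for small $c_2$.
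\item By Hoeffding's inequality, $\Pr[\ip v{g_j}-\mu(O)>\tau/4]\le e^{-\tau^2/32}\le e^{-10\ell}$, since $p\ge C\ell$.
\end{itemize}
Together these prove~\eqref{eq:hide}.

Now \emph{simulate} the algorithm with the oracle for $\G_0$ alone. Its queries and its forecast $\hat y^0$ depend only on the features, on $Y$ and on its coins. Condition on all of these. Split each query as $w=w'+w''$ with $\psi(w,\tau)=\|w'\|_1+\tau\|w''\|$. By Lemma~\ref{lem:decoy}, $g_j$ can strictly beat all decoys only if $\ip{w''}{g_j}>\tau\|w''\|$. By~\eqref{eq:hide}, this happens for some query and some $j$ with probability at most $2dQe^{-10\ell}\le0.01$. Otherwise, by induction on the queries, the real run coincides with the simulation.

\paragraph{Step 4. The risk.} Given distinct features, $s_N$ is symmetric and independent of $(\hat y^0,O)$. So $\ip{\hat y^0}{Ks_N}\le0$ with probability at least $\frac12$. In that case
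\[
\|\hat y^0-Ks_N\|^2\ge\|Ks_N\|^2\ge\epsilon^2d/\pi .
\]
The failure probabilities in Steps 2 and 3 add up to at most $0.05$. With probability at least $0.45$, therefore, the instance is valid and the real forecast has loss at least $\epsilon^2d/\pi$. Hence some valid instance has $\Risk\ge0.45\,\epsilon^2/\pi$, which is the first bound.

\paragraph{Step 5. The term $d/n$.} This term is present even when the signals are known. Let the features be uniform signs and $\G=\{x\mapsto x,\ x\mapsto-x\}$. Take $g_j=0$ for $j\le q$ and $g_j(x)=x$ otherwise, and let $a_t\in\{\pm1\}^q$ be the nonzero part of $s_t$. Put
\[
K=\begin{pmatrix}\frac12I&\Gamma\\ \Gamma^\top&\frac12I\end{pmatrix},\qquad y_t=\big(\Gamma a_t+\zeta_t,\ \tfrac12a_t\big),\qquad \zeta_t\sim\mathcal N(0,I_q),
\]
where $\Gamma$ has i.i.d.\ $\mathcal N(0,\frac1{36q})$ entries. With probability at least $0.9$ we have $\|\Gamma\|_2\le\frac12$. Then $0\preceq K\preceq I$, and each $y_{t,i}$ is sub-Gaussian with variance proxy $\frac54$, which gives (A.4).

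Let $\Sigma=36qI+\sum_{t\le n}a_ta_t^\top$. Given the data, $\Gamma a_N$ is Gaussian with covariance $\beta I_q$, where
\[
\beta=a_N^\top\Sigma^{-1}a_N\ge\frac{q^2}{a_N^\top\Sigma a_N}.
\]
Since $\E\,a_N^\top\Sigma a_N=36q^2+nq$, Markov's inequality gives $\beta\ge q/(144q+4n)$ with probability at least $\frac34$. By Anderson's inequality, any forecast has loss at least $\beta q/2$ with probability at least $\Pr[\chi^2_q\ge q/2]\ge0.9$. All three events hold together with probability above $\frac12$. So some admissible instance has $\Risk\ge c\min\{1,d/n\}$. \qed

\end{document}
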